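# The Limit of Implicit Gossiping: An Exact Error Floor for Federated Learning over Links That Fail in Both Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning, a parameter server and $m$ clients train a model over links whose success probabilities may be unknown, unequal and time-varying. When only uplinks fail, the FedPBC algorithm of Xiang et al. removes the resulting bias with a server that does nothing but average. They leave open the case in which downlinks fail as well. We settle it for a server that observes the sum of the delivered messages in Gaussian noise, as in over-the-air and differentially private training. Messages may have any dimension, and all parties have unlimited memory.

Let uplinks and downlinks succeed with probabilities at least $c$ and $c'$, and put $r=\max\{c,c'\}$. Let $\zeta^2$ bound the gradient heterogeneity, and let $\rho$ be each client's signal-to-noise budget. Under arbitrary, history-dependent link dynamics, the minimax squared gradient norm for smooth non-convex objectives tends to exactly $(1-r)^2\zeta^2/(4r)$ when $m^{-2}\ll\rho\ll1/\log m$. It tends to zero when $\rho\gg1/\log m$, where the server can single out individual clients. Even with time-invariant probabilities and any constant $\rho$, the optimal error for estimating a mean is $m^{-\Theta(1/\log\log m)}$. Without noise, exact averaging requires the server to retain $\Omega(m)$ bits.

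## 1 Introduction

Federated learning trains a shared model from data that stay on the clients. Clients with better connections are heard more often, so plain averaging optimizes the wrong objective. Xiang, Ioannidis, Yeh, Joe-Wong and Su [1] showed that this bias can be removed without estimating any link probability. Their algorithm, Federated Postponed Broadcast (FedPBC), returns the average at the end of a round to the clients that contributed to it. Those clients thereby gossip through the server, and the sum of their models is conserved.

The returned message is also an acknowledgment: it tells a client that it was counted. Suppose that this message can be lost. A vehicle that uploads just before entering a tunnel hears nothing, and it cannot tell whether its upload arrived. If it sends again, it may be counted twice. If it does not, it may never be counted.

A server that logs its senders can discard duplicates. Much of the appeal of implicit gossiping, however, is that the server needs only a sum. This suits over-the-air aggregation [4] and private aggregation [19]. Unreliable bidirectional links are the first open direction listed in [1]. We ask whether *any* algorithm that works from aggregates can remove the bias over such links.

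**Contributions.** We make three contributions.

- We determine the exact limiting error of non-convex federated learning under arbitrary bidirectional dynamics, and the threshold $\rho\asymp1/\log m$ at which it disappears (Theorem 1). Below the threshold, resending until acknowledged is optimal if $c'>c$. If $c'\le c$, nothing improves on uncorrected averaging. The lower bound steers the links so that the server appears to meet a new population in every round.
- We show that the obstruction survives when the probabilities never change (Theorem 2). At any fixed privacy budget, estimating a mean to accuracy $\epsilon$ takes $(1/\epsilon)^{\Theta(\log\log(1/\epsilon))}$ clients. With reliable downlinks, $\tilde O(1/\epsilon)$ clients suffice.
- We show that a noiseless server that retains $B$ bits in each of $T$ rounds has error $\Omega(1/(BT))$ until $BT$ is of order $m$ (Theorem 3). With reliable downlinks, $O(\log^2m)$ bits give the exact mean of $m$ signs.

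## 2 Related Work

We first review federated learning over unreliable links, and then the work on counting and estimation from which we borrow.

### 2.1 Unreliable Links in Federated Learning

**Methods that need only aggregates.** FedPBC [1], FedAWE [2], FedSWE [3] and the over-the-air method of [4] correct unknown participation by implicit gossiping. FOCUS [5] uses push-pull gradient tracking. In these methods, a client's update depends on whether it was counted. Our lower bounds show that this knowledge is essential.

**Methods with per-client state.** MIFA [6] stores each client's latest update, and FedAU [7] maintains each client's participation statistics. In peer-to-peer networks, running sums [8] tolerate unacknowledged losses by keeping state for each neighbor. PULM [9] does so with one extra coordinate per node. Our results explain why remedies for unacknowledged losses track individual senders.

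**Error floors.** Su, Xiang, Xu and Yang [10] prove an error floor against an adversary that can silence a fraction of the clients throughout training. In our model, every client is heard and acknowledged with constant probability in every round.

### 2.2 Counting with Duplicates

Uncertainty about a last message is the two generals problem [11]. Kuhn and Oshman [12] and Chen, Yu, Zhao and Gibbons [13] prove communication lower bounds for aggregation in directed or failure-prone networks. These are the closest precedents for Theorem 3. They use two-party reductions, whereas we must handle acknowledgments that reach every client repeatedly.

For a single sample with bounded unknown selection probabilities, the mean is identified only up to an interval [14]. Our constant $(1-r)^2/(4r)$ is the classical Kantorovich bound for weights of bounded ratio. What is new is that interaction, memory and feedback cannot improve on it.

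Several tools come from elsewhere. Steering bounded conditional probabilities is in the spirit of Santha and Vazirani [17]. Moment matching with Chebyshev polynomials comes from support-size estimation [15, 16]. Theorem 3 uses the Hellinger information method [20] and a fingerprinting argument [21].

## 3 Problem Formulation

A server and $m$ clients seek a stationary point of

$$F(x)=\frac1m\sum_{i=1}^mF_i(x),\qquad x\in\mathbb R^d. \tag{1}$$

Client $i$ knows $F_i$ and its own index. Round $t=1,\dots,T$ has three steps.

1. Each client chooses a message $\phi_i^t$ in a Euclidean space of any dimension.
2. The uplink of client $i$ succeeds with probability $p_i^t\ge c>0$. With $\mathcal A^t$ the set of successful clients, the server observes
$$y^t=\sum_{i\in\mathcal A^t}\phi_i^t+w^t,\qquad w^t\sim N(0,I). \tag{2}$$
3. The server multicasts any function of $y^1,\dots,y^t$. Each $i\in\mathcal A^t$ receives it with probability $q_i^t\ge c'>0$ and is then *acknowledged*.

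The server does not observe $\mathcal A^t$. A client that receives nothing does not know which direction failed. Given the past, link events are independent across clients. At the end, the server outputs $\hat x$. A *protocol* is any randomized rule of this form that obeys the budget

$$\frac12\sum_{t=1}^T\|\phi_i^t\|^2\le\rho\qquad\text{for every client and every execution.} \tag{3}$$

Over the air, $\rho$ is transmit energy relative to noise. In private training, (2) and (3) describe the Gaussian mechanism with a $\rho$-zero-concentrated differential privacy budget for each client [18].

The protocol may know $c$ and $c'$, but not the probabilities. The dynamics are *arbitrary* if $p_i^t$ and $q_i^t$ may depend on the objectives and on everything that happened before round $t$, including the server's observations. They are *oblivious* if fixed in advance, and *time-invariant* if they are also constant in $t$. The setting of [1] has $c'=1$.

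**Notations.** Throughout,

$$r=\max\{c,c'\},\qquad \gamma_*=\frac{1-r}{1+r},\qquad \kappa=\frac{1-r}{2\sqrt r}=\frac{\gamma_*}{\sqrt{1-\gamma_*^2}}.$$

We write $\mathrm{TV}$ for total variation distance, $C_k$ for the $k$-th Chebyshev polynomial, and $f^\pm=\max\{\pm f,0\}$. A term $o_P(1)$ tends to zero in probability, uniformly over objectives and dynamics.

## 4 A Case Study on the Bias of FedPBC

Consider the quadratic example of [1]:

$$F_i(x)=\tfrac12(x-u_i)^2,\qquad u_i\in[-1,1],\qquad \bar u=\frac1m\sum_iu_i. \tag{4}$$

**Proposition 1.** *Let $m=2$, let both uplinks always succeed, and let the downlinks succeed with probabilities $q_1,q_2$. Run FedPBC on (4) with exact gradients and step size $\eta\in(0,1)$. A client that misses the multicast keeps its local model. Then the server's model satisfies*

$$\lim_{\eta\to0}\lim_{t\to\infty}\mathbb E[x^t]=\frac{q_2u_1+q_1u_2}{q_1+q_2}.$$

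A client with a poor downlink thus gets too much weight.

To see why this is hard to repair, compare two systems. In the first, two thirds of the clients hold $+1$ and have $(p,q)=(\frac12,1)$. The others hold $-1$ and have $(p,q)=(1,\frac12)$. The second system is the same with all signs reversed. In both, every client is acknowledged with probability $\frac12$, and each sign accounts for $m/3$ expected arrivals per round. Yet the minimizers are $\frac13$ and $-\frac13$.

The systems differ in how often the *same* client arrives twice. Our lower bounds quantify how hard that is to detect.

## 5 Algorithm: Federated Repeat Until Acknowledged (FedRUA)

The following simple algorithm attains the floor. Let $\Pi_R$ denote projection onto the centered ball of radius $R$, and put $G_0=\sqrt{2L\Delta}$, with $L,\Delta$ as in Section 6.1.

> **Algorithm 1: FedRUA**
>
> **Input:** $K,G,h$. Set $x^0=0$ and $\mu^2=2\rho/(Kh(G^2+1))$.
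>
> **For** $n=0,\dots,K-1$:
>
> 1. For $h$ rounds, the clients send $0$ and the server multicasts $x^n$. A client that receives it is *informed*.
> 2. Let $g_i=\Pi_G\nabla F_i(x^n)$. If $c'>c$, each informed client sends $\mu(g_i,1)$ in each of the next $h$ rounds, stopping when acknowledged. If $c'\le c$, it sends this message once.
> 3. The server adds the observations of step 2 into a pair $(S,W)$ and sets $\hat g=S/W$.
> 4. The server sets $x^{n+1}=x^n-L^{-1}\Pi_{2^nG_0}(\hat g)$.
>
> **Output:** a uniformly random element of $x^0,\dots,x^{K-1}$.

**Singling out clients.** Above the threshold, we replace steps 2 and 3 by the following subroutine, run once for each of the $d$ coordinates. Fix an integer $k$ and set $\mu^2=2\min\{\rho,1\}/(Kdk)$.

Let $u_i$ be the relevant coordinate of $g_i/G$, or zero if client $i$ is uninformed. The client draws a bit $s_i$ with mean $(1+u_i)/2$. It sends $\mu s_ie_i\in\mathbb R^m$ in each of $k$ rounds, where $e_i$ is the $i$-th basis vector.

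Call client $i$ *clear* if $|y_i^t-\mu/2|\ge k/\mu$ in all $k$ rounds. Put $\pi=\mathbb P(|N(0,1)+\mu/2|\ge k/\mu)$. The server sets the corresponding coordinate of $\hat g$ to $G(2\hat s-1)$, where

$$\hat s=\frac{\#\{i\text{ clear}:\ y_i^t>\mu/2\text{ for some }t\}}{m\pi^k}.$$

Each client is counted at most once.

## 6 Convergence Analysis and Lower Bounds

### 6.1 Assumptions

**Assumption 1 (Smoothness).** Each $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2.** $F(0)-\inf F\le\Delta$.

**Assumption 3 (Bounded heterogeneity).** For every $x$,
$$\frac1m\sum_i\|\nabla F_i(x)-\nabla F(x)\|^2\le\zeta^2.$$

These are the assumptions of [1] with exact gradients and $\beta=0$. Our lower bounds therefore apply to the larger class considered there.

### 6.2 Main Results

We state four lemmas and then the theorems. Lemmas 2 and 3 are proved in Section 7, and everything else in the Appendix.

**Lemma 1 (Aggregation error).** *Fix $K,G,k$. Let $m,h\to\infty$ with $h\le\log m$ and $h^2/(m^2\rho)\to0$. Put $\bar g=\frac1m\sum_ig_i$. Under Assumption 3 and arbitrary dynamics, the following hold in each iteration.*

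*(a) FedRUA satisfies $\|\hat g-\bar g\|\le\kappa\zeta+o_P(1)$.*

*(b) If $\rho\log m\to\infty$, the singling-out variant satisfies*
$$\mathbb E\|\hat g-\bar g\|\le2Gd\,\big(ke^{-k}+(1-c)^k\big)+o(1).$$

For the lower bounds, each client receives one of two fixed objectives, indexed by a sign $v_i$. Given a protocol, a *$(\gamma,\tau)$-pair* consists of two random systems $\theta=\pm1$ such that:

- in system $\theta$, the signs are i.i.d. with mean $\theta\gamma$;
- all link probabilities lie in $[r,1]$;
- the two laws of $(y^1,\dots,y^T)$ are within total variation distance $\tau$.

**Lemma 2 (Impersonation).** *Let $0<\gamma<\gamma_*$ and $\varepsilon=\frac12\log\frac{1-\gamma}{r(1+\gamma)}>0$. Every protocol admits a $(\gamma,\tau)$-pair with arbitrary dynamics and*
$$\tau=4mT\exp\Big(2\rho-\frac{\varepsilon^2}{32\rho}\Big).$$

**Lemma 3 (Moment matching).** *Let $r<1$, let $k\ge1$ satisfy $k+1\ge8e\rho$, and put $\gamma_k=1/C_k(1/\gamma_*)\ge(\gamma_*/2)^k$. Every protocol admits a $(\gamma_k,\tau)$-pair with time-invariant dynamics and*
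$$\tau=2m\Big(\frac{2e\rho}{k+1}\Big)^{(k+1)/2}.$$

**Lemma 4 (Two points).** *Consider a $(\gamma,\tau)$-pair, let $0<\gamma'<\gamma$, and put $\bar v=\frac1m\sum_iv_i$. Every estimate $\hat v$ computed by the server satisfies*
$$\frac12\sum_{\theta=\pm1}\mathbb E_\theta\big[(\hat v-\bar v)^2\,\mathbf 1\{\theta\bar v\ge\gamma'\}\big]\ge\gamma'^2\big(1-2\tau-4e^{-m(\gamma-\gamma')^2/2}\big).$$

Let $\mathcal E(m,T,\rho)$ be the infimum over protocols of the worst-case value of $\mathbb E\|\nabla F(\hat x)\|^2$. The worst case is over objectives satisfying Assumptions 1–3 and over arbitrary dynamics.

**Theorem 1 (Exact floor and threshold).** *Fix $c,c'\in(0,1]$, $d\ge1$, $L,\zeta>0$ and $\Delta\ge\zeta^2/(2rL)$. Let $m\to\infty$ with $T\to\infty$, $\log T=O(\log m)$ and $m^2\rho\to\infty$. Then*

$$\mathcal E(m,T,\rho)\longrightarrow
\begin{cases}
\dfrac{(1-r)^2}{4r}\,\zeta^2,&\text{if }\rho\log m\to0,\\[2mm]
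0,&\text{if }\rho\log m\to\infty.
\end{cases}$$

*If $m\rho\to0$, the first limit holds even for time-invariant dynamics.*

**Theorem 2 (Fixed links and constant budget).** *Fix $c,c'\in(0,1)$ and $\rho>0$, and allow any number $T\ge\log m$ of rounds. For problem (4), the minimax value of $\mathbb E(\hat x-\bar u)^2$ is*
$$m^{-\Theta(1/\log\log m)},$$
*both for oblivious and for time-invariant dynamics.*

For the last result, replace (2) and (3) by a noiseless *$B$-bit server*. It sees all delivered messages, their senders and its earlier summaries. From these it computes any summary $y^t\in\{0,1\}^B$. Only the summaries are retained, and the multicast is a function of them.

**Theorem 3 (Noiseless servers).** *For $c,c'\in(0,1)$, there is a constant $c_0>0$, depending only on $r$, with the following property. If $1\le BT\le c_0m$, then for every $B$-bit protocol there are values $u_i\in\{\pm1\}$ and time-invariant dynamics such that*
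$$\mathbb P\Big(|\hat x-\bar u|\ge\frac{c_0}{BT}\Big)\ge c_0.$$

**Remark 1.**

(1) **On the constant.** The more reliable direction determines the floor. It vanishes for $c'=1$, in agreement with [1], and equals $\zeta^2/8$ for $c=c'=\frac12$. When $c'\le c$, FedRUA is clipped FedAvg with one local step. That biased baseline is then asymptotically minimax optimal.

(2) **On the noise level.** Suppose messages have norm at most one, and the server sees their sum divided by $m$ with noise of standard deviation $\sigma$ per coordinate. Then $\rho=T/(2m^2\sigma^2)$. The floor is therefore forced once $\sigma\gg\sqrt{T\log m}/m$. By [18], $\rho\log m\to0$ corresponds to a vanishing privacy parameter at failure probability $1/\mathrm{poly}(m)$. Theorem 2 covers every fixed budget.

(3) **On the value of an acknowledgment.** If $c'=1$, clients can resend for $O(\log m)$ rounds, and with high probability each is counted exactly once. For (4) and fixed $\rho$, the mean squared error is then $O(\log^2m/m^2)$. A noiseless server obtains the exact mean of signs with $BT=O(\log^2m)$. With lost acknowledgments, Theorem 3 requires $BT=\Omega(m)$ for exactness with probability near one. Recording every delivery achieves $O(m\log m)$.

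(4) **On the dynamics.** The threshold in Theorem 1 depends on links that can react to the history. Under oblivious dynamics, (10) below gives vanishing error on (4) whenever $\rho=m^{-o(1)}$. Theorem 2 shows how slowly it vanishes.

## 7 Proofs of Selected Results

In all lower bounds, we fix the server's coins and any public coins. We also give every client all past observations, which only strengthens the protocol. A client's message in round $t$ is then a function of its sign, its coins so far, its earlier acknowledgments and $y^{<t}$.

We always choose $p^t\in[r,1]$ and $q^t=r/p^t$. Such links can be generated as follows. Draw the acknowledgment indicators $b^1,b^2,\dots$ i.i.d. Bernoulli$(r)$. If $b^t=1$, set the arrival indicator $a^t$ to one. Otherwise set it to one with probability
$$\beta^t=\frac{p^t-r}{1-r}.$$
Let $\omega$ collect the client's coins and acknowledgments. Its law $\nu$ depends on neither the sign nor $\theta$.

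We change one client at a time and treat the rest of the system as its *environment*. The environment starts from a record $z^0$ independent of the client. In round $t$ it produces a record $z^t$ that contains $y^t$. This record is a randomized function of $z^{<t}$ and $\phi+w^t$, where $\phi$ is the vector that the client delivers.

Let $P_0$ be the law of the records when the client always delivers zero. Let $\ell_t(\phi)$ be the conditional likelihood ratio of $z^t$ for input $\phi$ against input zero. The Gaussian formula and data processing give

$$\mathbb E_0\big[\ell_t(\phi)^\lambda\mid z^{<t}\big]\le e^{\lambda(\lambda-1)\|\phi\|^2/2},\qquad\lambda\in\mathbb R\setminus(0,1). \tag{5}$$

**Proof of Lemma 2.** Put $\bar p=\sqrt{r(1-\gamma^2)}$ and $p_v=\bar p/(1+\theta\gamma v)$. The two values of $p_v$ are $re^\varepsilon$ and $e^{-\varepsilon}$.

Define a fictitious *fresh client* as follows. In each round, independently, it arrives with probability $\bar p$. On arriving, it draws a uniform sign and a new $\omega\sim\nu$, and delivers the message that the protocol prescribes for them and for the actual $y^{<t}$. A fresh client has no memory and does not depend on $\theta$.

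*(a) Steering one client.* Fix an environment. We define $p^t$ recursively as a function of $v$, of the part of $\omega$ before round $t$, and of $z^{<t}$. Given $(v,\omega)$, the density of $z^{\le t}$ with respect to $P_0$ is

$$\Lambda_t=\prod_{u\le t}\Big[1+\big(b^u+(1-b^u)\beta^u\big)\big(\ell_u(\phi^u)-1\big)\Big].$$

Let $\bar\Lambda_t$ be its average over $(v,\omega)$, and put $W_t=\Lambda_t/\bar\Lambda_t$. Thus $\bar\Lambda_t$ is the density of the actual records, and $W_t$ is the posterior density of $(v,\omega)$ relative to its prior. Set

$$p^t=\text{the point of }[r,1]\text{ closest to }p_v/W_{t-1}. \tag{6}$$

Given $z^{<t}$, the measure with which the client arrives, with a given sign, coins and earlier acknowledgments, is
$$\tfrac12(1+\theta\gamma v)\,W_{t-1}\,p^t\,d\nu.$$
If $|\log W_{t-1}|\le\varepsilon$, then (6) involves no truncation. The measure then equals $\frac12\bar p\,d\nu$, as for a fresh client. Otherwise, $|W_{t-1}p^t-p_v|\le\max\{W_{t-1},1\}$.

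Couple the real and the fresh client round by round. The distance between the resulting laws of the records is at most

$$\sum_{t=0}^{T-1}\mathbb E_0\mathbb E_{v,\omega}\Big[\max\{\Lambda_t,\bar\Lambda_t\}\,\mathbf 1\{|\log W_t|>\varepsilon\}\Big]. \tag{7}$$

*(b) Bounding the truncation.* Fix $(v,\omega)$ and $\lambda\notin(0,1)$. By convexity and (5),
$$\Lambda_t^\lambda\exp\Big(-\frac{\lambda(\lambda-1)}2\sum_{u\le t}\|\phi^u\|^2\Big)$$
is a $P_0$-supermartingale. Hence (3) gives $\mathbb E_0\Lambda_t^\lambda\le e^{\lambda(\lambda-1)\rho}$. Jensen's inequality gives the same bound for $\bar\Lambda_t$.

For any $\lambda>0$, the integrand in (7) is at most
$$e^{-\lambda\varepsilon}\big(\Lambda_t^{1+\lambda}\bar\Lambda_t^{-\lambda}+\bar\Lambda_t^{1+\lambda}\Lambda_t^{-\lambda}\big).$$
Apply Cauchy–Schwarz and the moment bounds with exponents $2+2\lambda$ and $-2\lambda$. The expectation is at most
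$$2e^{(1+2\lambda)^2\rho-\lambda\varepsilon}\le2e^{2\rho+8\lambda^2\rho-\lambda\varepsilon}.$$
Taking $\lambda=\varepsilon/(16\rho)$ bounds (7) by $2Te^{2\rho-\varepsilon^2/(32\rho)}$.

*(c) Steering all clients.* We define the link rules in the order $j=1,\dots,m$. Let environment $j$ consist of the noise, the real clients $i<j$ with their rules already defined, and fresh clients in the positions $i>j$. Its records contain $y^t$ and the signs, coins and link outcomes of the clients $i<j$.

Fresh clients have no memory, so this is an environment in the sense above. Give client $j$ the rule (6) for it. This rule is a fixed function of the past of clients $1,\dots,j$ and of $y^{<t}$. It is therefore admissible when all clients are real.

Let system $j$ have real clients $1,\dots,j$ and fresh clients elsewhere. Systems $j$ and $j-1$ are environment $j$ with a real and a fresh client, respectively. By part (b) and the triangle inequality, the observations in systems $m$ and $0$ are within $2mTe^{2\rho-\varepsilon^2/(32\rho)}$. System $0$ does not depend on $\theta$, which proves the lemma. ∎

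**Proof of Lemma 3.**

*(a) Constructing the pair.* For $j=0,\dots,k$, let
$$x_j=\frac{1+r}2-\frac{1-r}2\cos\frac{j\pi}k,\qquad \alpha_j=\prod_{l\ne j}\frac{x_l}{x_l-x_j}.$$
Lagrange interpolation gives $P(0)=\sum_j\alpha_jP(x_j)$ for every polynomial of degree at most $k$. The sign of $\alpha_j$ is $(-1)^j$. Apply the identity to $1$, to $x^l$ and to $C_k\big(\frac{1+r-2x}{1-r}\big)$. This gives
$$\sum_j\alpha_j=1,\qquad\sum_j\alpha_jx_j^l=0\quad(1\le l\le k),\qquad\sum_j|\alpha_j|=\frac1{\gamma_k}.$$

Each client independently draws $j$ with probability $\gamma_k|\alpha_j|$. It receives the uplink probability $p=x_j$ and the sign $v=\theta(-1)^j$. Then $\mathbb E_\theta v=\theta\gamma_k$, and

$$\mathbb E_\theta\big[p^l\,\mathbf 1\{v=s\}\big]\text{ does not depend on }\theta,\qquad s=\pm1,\ 1\le l\le k. \tag{8}$$

*(b) Cancelling the low-order terms.* Change $\theta$ for one client. Condition on the signs, coins and link outcomes of all other clients, which then form an environment with records $y^t$. Given the chosen client's $(v,\omega)$ and arrivals, the density of the observations is

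$$\prod_t(1+a^t\eta_t)=\sum_{l\ge0}E_l,\qquad \eta_t=\ell_t(\phi^t)-1,\qquad E_l=\sum_{t_1<\dots<t_l}\prod_{u=1}^la^{t_u}\eta_{t_u}.$$

Fix the observations and a tuple $t_1<\dots<t_l$. The factors $\eta_{t_u}$ depend only on $v$, the coins and the acknowledgments before round $t_l$. Given these and $p$, the mean of $\prod_ua^{t_u}$ is
$$p\prod_{u<l}\Big(b^{t_u}+(1-b^{t_u})\frac{p-r}{1-r}\Big).$$
This is a polynomial in $p$ of degree at most $l$ with no constant term. By (8), the average of $E_l$ over the client's variables does not depend on $\theta$ for $1\le l\le k$. Also $E_0=1$.

*(c) Bounding the high-order terms.* Fix the client's variables, and let $z\in\mathbb C$ have $|z|=R\ge1$. By (5) with $\lambda=2$ and Bernoulli's inequality,
$$\mathbb E_0\big[|1+za^t\eta_t|^2\mid y^{<t}\big]\le1+R^2\big(e^{\|\phi^t\|^2}-1\big)\le e^{R^2\|\phi^t\|^2}.$$
The supermartingale argument above gives $\mathbb E_0|\sum_lz^lE_l|^2\le e^{2R^2\rho}$. Averaging over the circle $|z|=R$ yields $R^{2l}\,\mathbb E_0E_l^2\le e^{2R^2\rho}$.

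For $l>k$, take $R^2=l/(2\rho)$. Since $2e\rho/(k+1)\le\frac14$,
$$\sum_{l>k}\mathbb E_0|E_l|\le\sum_{l>k}\Big(\frac{2e\rho}l\Big)^{l/2}\le2\Big(\frac{2e\rho}{k+1}\Big)^{(k+1)/2}.$$
This bounds the total variation caused by changing one client. Changing all $m$ clients in turn proves the lemma. ∎

## 8 Conclusion

Implicit gossiping removes participation bias because each client knows when it was counted. Once that knowledge is unreliable, a server that cannot single out clients faces the error floor $(1-r)^2\zeta^2/(4r)$, whatever its memory or message dimension.

We have not determined the limit in the window $\rho\asymp1/\log m$ or the constant in the exponent of Theorem 2. We also expect that $1/(BT)$ in Theorem 3 can be improved to about $1/\sqrt{BT}$, but have not proved it.

## Appendix: Proofs

**Proof of Proposition 1.** With $s$ local steps, the local update is $x_i\mapsto(1-\alpha)x_i+\alpha u_i$, where $\alpha=1-(1-\eta)^s$. In expectation, communication adds $\frac{q_1}2(x_2-x_1)$ to $x_1$ and $\frac{q_2}2(x_1-x_2)$ to $x_2$.

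Communication therefore preserves the expectation of $(q_2x_1+q_1x_2)/(q_1+q_2)$, which converges to the stated value. It multiplies the expected difference $x_1-x_2$ by $1-\frac{q_1+q_2}2<1$, so the limiting difference is $O(\alpha)$. Let $\eta\to0$. ∎

**Proof of Lemma 1.** Condition on the history at the start of the iteration. Projection is non-expansive, so $\frac1m\sum_i\|g_i-\bar g\|^2\le\zeta^2$. The expected fraction of uninformed clients is at most $(1-cc')^h=o(1)$.

*(a) FedRUA.* Let $N_i$ be the number of deliveries from client $i$ in step 2. If $c'\le c$, divide $N_i$, $S$ and $W$ by $r$, which leaves $\hat g$ unchanged. We claim that, for fixed uniformly bounded numbers $f_i$,

$$\frac1m\sum_iN_if_i\le\frac1m\sum_i\Big(\frac{f_i^+}r-f_i^-\Big)+o_P(1). \tag{9}$$

If $c'\le c$, the $N_i$ of the informed clients are conditionally independent and bounded, with means in $[1,1/r]$. This gives (9).

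If $c'>c$, then $q_i^t\ge r$. Summing over the rounds in which client $i$ transmits,
$$rN_i\le\sum_ta_i^tq_i^t\le1+M_i,\qquad M_i=\sum_t(a_i^tq_i^t-b_i^t),$$
because at most one of those rounds is acknowledged. The martingale $\sum_if_i^+M_i$ has variance $O(mh)=o(m^2)$. Moreover, $N_i\ge1$ for all but an $o_P(1)$ fraction of the clients. This gives (9) again.

Fix a unit vector $e$ and take $f_i=\langle e,g_i-\bar g\rangle-\kappa\zeta$. We have $f^+/r-f^-=\frac{1+r}{2r}(f+\gamma_*|f|)$. By Cauchy–Schwarz, the average on the right of (9) is at most
$$\frac{1+r}{2r}\Big(-\kappa\zeta+\gamma_*\zeta\sqrt{1+\kappa^2}\Big)=0.$$

The noise in $(S,W)/(m\mu)$ has variance $O(h^2/(m^2\rho))=o(1)$. Also, (9) with $f_i=-1$ gives $W/(m\mu)\ge1-o_P(1)$. Hence $\langle e,\hat g-\bar g\rangle\le\kappa\zeta+o_P(1)$. Applying this on arbitrarily fine finite nets of the unit sphere proves (a).

*(b) Singling out.* Given the past and the link outcomes, $y_i^t$ has law $N(0,1)$ or $N(\mu,1)$. In either case, the event $|y_i^t-\mu/2|\ge k/\mu$ has probability $\pi$. These events are therefore i.i.d. and independent of the bits $s_i$. The Gaussian likelihood ratio shows that the event occurs on the wrong side of $\mu/2$ with probability at most $\pi e^{-k}$.

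The quantity $(m\pi^k)^{-1}\sum_{i\text{ clear}}s_i$ has mean $(1+\bar u)/2$ and variance at most $1/(m\pi^k)$. It differs from $\hat s$ only through clear clients that have a wrong reading or never arrive. Each client is of this kind with probability at most $\pi^k(ke^{-k}+(1-c)^k)$.

Finally, $\log(1/\pi)=O(1+1/\rho)=o(\log m)$, so $m\pi^k\to\infty$. Summing over the coordinates proves (b). ∎

**Proof of Lemma 4.** Put $\psi_\theta=\min\{(\gamma'-\theta\hat v)^+,2\gamma'\}^2$. Then $0\le\psi_\theta\le4\gamma'^2$ and $\psi_++\psi_-\ge2\gamma'^2$. Therefore
$$\tfrac12(\mathbb E_+\psi_++\mathbb E_-\psi_-)\ge\gamma'^2(1-2\tau).$$
On the event $\theta\bar v\ge\gamma'$, we have $(\hat v-\bar v)^2\ge\psi_\theta$. By Hoeffding's inequality, that event fails with probability at most $e^{-m(\gamma-\gamma')^2/2}$. ∎

**Proof of Theorem 1.**

*(a) Lower bound.* We may assume $r<1$. Fix $0<\gamma'<\gamma<\gamma_*$, put $A=\zeta/\sqrt{1-\gamma'^2}$, and let
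$$F_i(x)=\tfrac L2\|x\|^2-Av_ix_1.$$
Assumption 1 holds. The initial gap is at most $A^2/(2L)\le\zeta^2/(2rL)\le\Delta$. The heterogeneity is $A^2(1-\bar v^2)$, which is at most $\zeta^2$ whenever $\theta\bar v\ge\gamma'$.

With $\hat v=L\hat x_1/A$, we have $\|\nabla F(\hat x)\|^2\ge A^2(\hat v-\bar v)^2$. If $\rho\log m\to0$, Lemma 2 gives a pair with $\tau\to0$. Lemma 4 then gives
$$\liminf\mathcal E\ge\frac{\zeta^2\gamma'^2}{1-\gamma'^2}.$$
Letting $\gamma'\uparrow\gamma_*$ yields $\kappa^2\zeta^2$. If $m\rho\to0$, use Lemma 3 with $k=1$ instead. It gives $\gamma_1=\gamma_*$ and $\tau=2em\rho$ with time-invariant links.

*(b) Upper bounds.* Fix $K,G,k$. Let $h\to\infty$ slowly enough that Lemma 1 applies and the algorithm fits into $T$ rounds. Both variants obey (3).

Assumptions 1 and 2 give $\|\nabla F(x^0)\|\le G_0$. Step 4 then gives $\|\nabla F(x^n)\|\le2^nG_0$ by induction. Hence the error $\delta_n=\Pi_{2^nG_0}(\hat g)-\nabla F(x^n)$ satisfies
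$$\|\delta_n\|\le\min\big\{2^KG_0,\ \|\hat g-\bar g\|+\|\bar g-\nabla F(x^n)\|\big\}.$$
The clipping error satisfies
$$\|\bar g-\nabla F(x^n)\|\le\frac1{mG}\sum_i\|\nabla F_i(x^n)\|^2\le\frac{4^KG_0^2+\zeta^2}G.$$

Smoothness gives $F(x^{n+1})\le F(x^n)-\frac1{2L}\|\nabla F(x^n)\|^2+\frac1{2L}\|\delta_n\|^2$. Telescoping,
$$\mathbb E\|\nabla F(\hat x)\|^2\le\frac{2L\Delta}K+\frac1K\sum_{n<K}\mathbb E\|\delta_n\|^2.$$
Apply Lemma 1, using that $\delta_n$ is bounded. Then let $m$, $k$, $G$ and $K$ tend to infinity, in that order. This gives $\limsup\mathcal E\le\kappa^2\zeta^2$ in general, and $\mathcal E\to0$ when $\rho\log m\to\infty$. ∎

**Proof of Theorem 2.**

*(a) Lower bound.* Take $u_i=v_i$ and $k=\lceil3\log m/\log\log m\rceil$ in Lemma 3. Then $\tau\to0$ and $\gamma_k\ge m^{-O(1/\log\log m)}$, so $m\gamma_k^2\to\infty$. Lemma 4 with $\gamma'=\gamma_k/2$ bounds the risk below by $(1-o(1))\gamma_k^2/4$.

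*(b) Upper bound.* Let $\mu^2=2\rho/k$. Client $i$ draws a bit $s_i$ with mean $(1+u_i)/2$ and sends $\mu s_ie_i$ for $k$ rounds. The server outputs
$$\hat x=\frac1m\sum_i\Big(1-2\prod_{t\le k}\big(1-y_i^t/\mu\big)\Big).$$
Under oblivious dynamics, the products are independent across clients. Given $s_i=0$, a product has mean $1$. Given $s_i=1$, its mean is $\prod_t(1-p_i^t)$. Its second moment is at most $(1+\mu^{-2})^k$. Hence

$$\mathbb E(\hat x-\bar u)^2\le4(1-c)^{2k}+\frac4m\Big(1+\frac k{2\rho}\Big)^k. \tag{10}$$

Taking $k=\lfloor\log m/(2\log\log m)\rfloor$ completes the proof. ∎

**Proof of Theorem 3.** We generate links as in Section 7. Let $p_1=r+\frac{1-r}3$ and $p_2=r+\frac{2(1-r)}3$. For $\theta\in[-\frac12,\frac12]$, draw i.i.d. signs $\xi_i$ with mean $\theta$. Independently for each client, set

$$(p,u_i)=\begin{cases}(p_1,\xi_i)&\text{with probability }p_2/(p_1+p_2),\\(p_2,-\xi_i)&\text{otherwise.}\end{cases}$$

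Then $\mathbb E[u_i\mid\xi_i]=\gamma\xi_i$ with $\gamma=\gamma_*/3$. Moreover, $\mathbb E[p\,\mathbf 1\{u_i=s\}\mid\xi_i]$ does not depend on $\xi_i$, for $s=\pm1$.

Let $\mathcal W_i$ contain the values, probabilities, coins and acknowledgments of all other clients. Let $\tau_i$ be the total variation distance between the laws of $(\mathcal W_i,y^1,\dots,y^T)$ given $\xi_i=1$ and given $\xi_i=-1$. We first show that

$$\sum_i\tau_i\le CBT,\qquad C=10^4/(1-r). \tag{11}$$

*(a) Truncating the likelihood ratios.* Fix $\mathcal W_i$ and client $i$'s value, coins, acknowledgments and arrivals. Let $Q$ be the resulting law of the summaries, and let $P_0$ be their law when client $i$ never arrives. Given $y^{<t}$, let $A_t$ and $P_t$ be the laws of $y^t$ with and without that client's message. Define

$$h_t=\sum_y\frac{(A_t(y)-P_t(y))^2}{A_t(y)+P_t(y)},\qquad H_t=\sum_{u\le t}h_u,\qquad\bar H=\min\{H_T,1\}.$$

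Put $D=A_t-P_t$ and $\mathcal G=\{y:|D(y)|\le P_t(y)/4\}$. If $H_t\le1$, set
$$\eta_t=\frac D{P_t}\mathbf 1_{\mathcal G}-\sum_{y\in\mathcal G}D(y),$$
with $0/0=0$. Otherwise set $\eta_t=0$. Under $P_t$, this variable has mean zero, absolute value at most $\frac12$, and variance at most $\frac94h_t$.

Outside $\mathcal G$, we have $A_t+P_t\le9|D|$, so $\sum_{y\notin\mathcal G}|D(y)|\le9h_t$. Thus $\mathrm{TV}(A_t,(1+\eta_t)P_t)\le9h_t$ while $H_t\le1$.

Let $\Lambda=\prod_t(1+a^t\eta_t)$ and $Q'=\Lambda P_0$. Coupling round by round gives
$$\mathrm{TV}(Q,Q')\le9\,\mathbb E_QH_T+Q(H_T>1)\le10\,\mathbb E_QH_T.$$

*(b) Cancelling the first-order term.* Put $M=\sum_ta^t\eta_t$. Both $\Lambda-1-\log\Lambda$ and $M-\log\Lambda$ are nonnegative, and they have the same $P_0$-mean. Since $x-\log(1+x)\le x^2$ for $|x|\le\frac12$,
$$\mathbb E_0|\Lambda-1-M|\le2\,\mathbb E_0[M-\log\Lambda]\le\tfrac92\,\mathbb E_0\bar H.$$

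The chain rule gives $\mathbb E_0(1-\sqrt\Lambda)^2\le\mathrm{KL}(Q'\|P_0)\le\frac94\mathbb E_{Q'}\bar H$. Combining this with $1\le2\Lambda+2(1-\sqrt\Lambda)^2$, we obtain
$$\mathbb E_0\bar H\le7\,\mathbb E_{Q'}\bar H\le77\,\mathbb E_QH_T.$$
Consequently, $\|Q-(1+M)P_0\|_1\le400\,\mathbb E_QH_T$.

For fixed summaries, $\eta_t$ depends only on the client's value, coins and acknowledgments before round $t$. Averaging $a^t\eta_t$ thus gives $\mathbb E[p\,\eta_t\mid\xi_i]$, which does not depend on $\xi_i$. Each value of $\xi_i$ has probability at least $\frac14$. Restoring the client index, we conclude that
$$\tau_i\le800\sum_t\mathbb Eh_{i,t}.$$

*(c) Counting information.* Condition on $y^{<t}$ and on all values, probabilities, coins and acknowledgments. The round-$t$ arrivals of the unacknowledged clients are independent, with probabilities $\frac13$ or $\frac23$. Their mutual informations with $y^t$ therefore sum to at most $B$ nats.

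For each such client, the mutual information is at least
$$\frac16\sum_y\big(\sqrt{A_t(y)}-\sqrt{P_t(y)}\big)^2\ge\frac{h_{i,t}}{12}.$$
Since $h_{i,t}$ is independent of $b_i^t$, we get $(1-r)\sum_i\mathbb Eh_{i,t}\le12B$. This proves (11).

*(d) Putting them together.* Let $Z=\sum_iu_i-m\hat x$ and $R=m\gamma/(4+2CBT)$. Let $\Phi$ be the projection onto $[-R,R]$, and put $f(\theta)=\mathbb E_\theta\Phi(Z)$. Then
$$f'(\theta)=\frac12\sum_i\big(\mathbb E[\Phi(Z)\mid\xi_i=1]-\mathbb E[\Phi(Z)\mid\xi_i=-1]\big).$$

We have $|\Phi(Z)-\Phi(Z-u_i)-u_i|\le\mathbf 1\{|Z|>R-1\}$. Also, $Z-u_i$ is a function of $\mathcal W_i$ and the summaries. By (11),
$$f'(\theta)\ge m\gamma-RCBT-2m\,\mathbb P_\theta(|Z|>R-1).$$

Integrate over $[-\frac12,\frac12]$ and use $|f|\le R$. For some $\theta$, this gives $\mathbb P_\theta(|Z|>R-1)\ge\gamma/4$.

If $c_0$ is small enough, then $BT\le c_0m$ implies $R\ge2$. With probability at least $\gamma/4$, we then have
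$$|\hat x-\bar u|\ge\frac R{2m}\ge\frac{c_0}{BT}.$$
Some fixed choice of values and link probabilities attains at least this probability. ∎
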